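# A Short Proof of Length-Independent Generalization for Transformers via Self-Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu, Cai, Wang and Wang (2022) bound the generalization error of transformers at the rate $n^{-1/2}$, with logarithmic dependence on the weight norms and no dependence on the sequence length. Their proof uses Rademacher complexity, vector contraction, an entropy integral, and covers propagated through the layers. We give a short proof that uses none of these.

- For concentration, each cell of a single net is a rescaled instance of the original problem. The worst-case exponential moment is therefore bounded by a multiple of its own square root.
- For the architecture, one derivative along a segment in parameter space handles all weights, heads and layers together.

The only concentration result we quote is Hoeffding's lemma. We recover the one-layer and multilayer bounds with a better dependence on the width. For very deep networks with exponentially large inputs, the printed multilayer bound needs a correction. We prove the corrected bound and give a counterexample to the printed one.

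## 1 Introduction

A transformer applies the same weights to every token, so its sample complexity need not grow with the number of tokens. Zhang, Liu, Cai, Wang and Wang [16] make this precise in their generalization theorem, which we take as their main theorem. It is stated for one attention layer in their §5.1 and for multilayer, multihead transformers in their Appendix C. Its proof occupies their Appendices C, F and G. We consider three questions.

(a) Can a single net give the rate $n^{-1/2}$? The usual union bound loses a factor $\sqrt{\log n}$, which is why the existing proof uses chaining.

(b) Must each sublayer be covered separately? The existing proof bounds the sensitivity of each sublayer to its inputs and to its weights, and then divides the covering resolution among the layers.

(c) Under exactly which conditions does the bound hold?

Our answers are as follows.

- For (a), one net suffices, and its resolution does not depend on $n$. The error within a cell is half of another instance of the same problem, so it can be absorbed into the quantity being bounded.
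- For (b), no sublayer needs a cover. We move all weights along one segment and track the size plus the speed of the tokens. Each sublayer multiplies this quantity by a factor that is independent of the sequence length.
- For (c), we make two conventions of [16] explicit: the aggregation layer is fixed, and the mask obeys the same norm bound as the tokens. The one-layer bound then holds as printed. The multilayer bound holds as printed whenever the depth $T$, width $D$ and input radius $R$ satisfy $T\le D^2$ or $R\le 2^{TD^2}$. Otherwise it can fail.

**Contribution.** Our main contribution is the proof in Appendix A, which consists of three short lemmas and a substitution of constants. It also lowers the width factor of the multilayer bound from $D^2$ to $D$, up to a logarithm. Appendix B shows that the two conventions and the correction cannot be omitted. The upper bounds do not use Appendix B.

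### Related Works

**Generalization of Transformers.** Edelman et al. [3] prove norm-based bounds that are logarithmic in the sequence length. The $\ell_\infty$-to-$\ell_1$ estimate for softmax that we use appears in their work. Trauger and Tewari [11] remove the length dependence, with polynomial dependence on the norms. F. Zhang et al. [15] use PAC-Bayes, and Furuya et al. [4] use one parameter cover and Bernstein's inequality. Both obtain length-independent bounds of a different form that contain $\log n$. Kong et al. [8] derive length-independent covers from layerwise Lipschitz constants, and Li et al. [9] use offset Rademacher complexity.

**Lipschitz Parameterizations.** Covering parameters instead of functions is classical [1]. The closest earlier argument is that of Long and Sedghi [10] for convolutional networks, and we follow its plan. Their Lemma 2.3 essentially contains the statement of our Lemma A.1. They derive it from an empirical process inequality of Giné and Guillou [5], which rests on Talagrand's work. The other standard route is chaining [2]. Our proof replaces these tools by one application of the Cauchy–Schwarz inequality.

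**Absorption Arguments.** Absorbing a discretization error is familiar from the net bound for operator norms [13, §4.4], where linearity makes it possible. A related device appears in van Handel's contraction principle [12], and chaining with exponential moments appears in, for example, Golubev [6]. Here absorption is made possible by taking the worst case over all Lipschitz families. Iterating our inequality would reproduce a chaining argument, but solving it requires no sequence of nets and no sum over scales.

**Lower Bounds.** Yang, Srebro and Li [14] prove VC lower bounds for hard attention by repeated lookup in a table stored in the input, extending a single-lookup bound of [3]. Two of our counterexamples borrow this idea. The multilayer one uses roots of unity to make softmax lookup exact with bounded weights.

## 2 Preliminary

**Notations.** Fix a conjugate pair $(r,s)$, so that $1/r+1/s=1$, and write $|x|=\|x\|_r$. For a matrix $M$ with columns $m_j$, let $\|M\|_r$ be its $\ell_r\to\ell_r$ operator norm, and let $\|M\|_{r,s}$ be the $\ell_s$-norm of $(|m_j|)_j$. Hölder's inequality gives $\|M\|_r\le\|M\|_{r,s}$. Our matrices act on column vectors. Constants in $O(\cdot)$ are absolute.

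**Attention Head.** For tokens $X=(x^1,\dots,x^L)$ in $\mathbb R^d$ and a query token $x^0$, let

$$
\mathtt{head}(x^0;X)=\sum_{\ell=1}^L p_\ell W^{\rm v}x^\ell,\qquad
p_\ell\propto\exp\Bigl(-\frac{\|W^{\rm q}x^0-W^{\rm k}x^\ell\|_2^2}{2\sigma^2}\Bigr),\qquad \sum_{\ell=1}^L p_\ell=1.
$$

Here $W^{\rm q},W^{\rm k}\in\mathbb R^{d_{\rm p}\times d}$ and $W^{\rm v}\in\mathbb R^{d\times d}$.

**One-Layer Network.** Take $r=s=2$ and $\sigma^2=d_{\rm p}$. Apply $x\mapsto\mathtt{ReLU}(Ax)$, where $A\in\mathbb R^{d\times d}$, to every token and to a fixed mask $\mathtt{msk}\in\mathbb R^d$. Apply one head with the transformed mask as its query token, and then an aggregation map $\mathtt{agg}:\mathbb R^d\to\mathbb R^{d_{\rm y}}$. Set $D=\max\{d,d_{\rm p},d_{\rm y}\}$.

**Multilayer Transformer.** Take any $(r,s)$, $\sigma=(2d_{\rm p})^{1/s}$ and $d=hd_{\rm p}$. Each of the $T$ layers has its own weights and applies two sublayers in turn to all tokens:

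$$
x^\ell\leftarrow x^\ell+A^\sigma\,\mathtt{ReLU}(A^{\rm x}x^\ell),\qquad\qquad
x^\ell\leftarrow x^\ell+\sum_{i=1}^h\mathtt{head}_i(x^\ell;X).
$$

Here $A^{\rm x}\in\mathbb R^{d_\sigma\times d}$ and $A^\sigma\in\mathbb R^{d\times d_\sigma}$. A map $\mathtt{agg}:(\mathbb R^d)^L\to\mathbb R^{d_{\rm y}}$ produces the output. Set $D=\max\{d,d_\sigma,d_{\rm p},d_{\rm y}\}$.

In both models, $\theta$ collects the weight matrices and $f_\theta(X)$ denotes the output. The only property of the bandwidth needed for the upper bounds is $\sigma^2\ge d_{\rm p}^{1/s}$.

## 3 Generalization Error Analysis

**Assumption 3.1 (Data Distribution).** The pairs $(X_i,y_i)$, $i\le n$, are independent copies of $(X,y)$, where $\|y\|_2\le1/2$. Every token, including the mask, has Euclidean norm at most $R$.

**Assumption 3.2 (Aggregation Layer).** The map $\mathtt{agg}$ is fixed and satisfies $\|\mathtt{agg}(\cdot)\|_2\le1/2$. Each of its coordinates is $1$-Lipschitz, for $\|\cdot\|_2$ in the one-layer model and for $\max_\ell|x^\ell|$ in the multilayer model.

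**Assumption 3.3 (Parameter Space).** Each weight matrix $M$ has two positive budgets $(\omega_M,R_M)$. The set $\Theta$ is defined by $\|M\|_r\le\omega_M$ and $\|M\|_{r,s}\le R_M$ for all $M$.

The proof in [16] also holds the aggregation parameter fixed, although the function class there lets it vary. It obtains the one-layer case from a model whose queries are tokens, which implicitly bounds the mask. Remark A.4 treats trainable aggregation layers.

**Generalization Error.** Let $\mathcal L(\theta)=\mathbb E\|y-f_\theta(X)\|_2^2$, and let $\hat{\mathcal L}(\theta)$ be its empirical version. For any data-dependent $\hat\theta\in\Theta$, define as in [16]

$$
\mathcal E_{\rm gen}=\mathcal L(\hat\theta)-\hat{\mathcal L}(\hat\theta)+\min_\Theta\hat{\mathcal L}-\min_\Theta\mathcal L .
$$

The bound stated in [16] is that, for $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\mathcal E_{\rm gen}=O\biggl(D^2S\sqrt{\frac{hT}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}\biggr), \tag{$\star$}
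$$

where

$$
S=T\sqrt{\log(1+\gamma)}+\sqrt{T\log(1+\zeta R)}+\sqrt{\log(1+\kappa/\zeta)}.
$$

The constants $\gamma,\kappa,\zeta$ are recalled below for each model.

### 3.1 One-Layer Network

Here $h=T=1$. Write $(\alpha^{\rm nn},R^{\rm nn})$ for the budgets of $A$, write $(\omega^{\rm q},R^{\rm q})$ for those of $W^{\rm q}$, and similarly for $W^{\rm k}$ and $W^{\rm v}$. Set

$$
\gamma=\max\{\alpha^{\rm nn},\omega^{\rm v}\},\quad
\kappa=\max\Bigl\{\frac{R^{\rm nn}}{\alpha^{\rm nn}},\frac{R^{\rm v}}{\omega^{\rm v}},\frac{R^{\rm q}+R^{\rm k}}{(\omega^{\rm q}+\omega^{\rm k})\omega^{\rm v}}\Bigr\},\quad
\zeta=\frac{(\omega^{\rm q}+\omega^{\rm k})^2R^{\rm v}}{\omega^{\rm v}}.
$$

**Theorem 3.4 (One-Layer Bound).** Under Assumptions 3.1–3.3, the one-layer network satisfies $(\star)$, even with $D^{5/4}$ in place of $D^2$.

*Proof.* The argument is in §A.3. ∎

### 3.2 Multilayer Transformer

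Within a layer, write $(\alpha^{\rm x},R^{\rm x})$ and $(\alpha^\sigma,R^\sigma)$ for the feedforward budgets. Combine the budgets of the heads as

$$
\omega^{\rm v}=\sum_i\omega_i^{\rm v},\quad R^{\rm v}=\sum_iR_i^{\rm v},\quad
\omega^{\rm qk}=\max_i(\omega_i^{\rm q}+\omega_i^{\rm k}),\quad R^{\rm qk}=\sum_i(R_i^{\rm q}+R_i^{\rm k}).
$$

With each maximum below also taken over the layers, set

$$
\gamma=\max\{1+\alpha^{\rm x}\alpha^\sigma,\ 1+\omega^{\rm v}\},\qquad
\zeta=\max\frac{(\omega^{\rm qk})^2R^{\rm v}}{1+\omega^{\rm v}},
$$

$$
\kappa=\max\Bigl\{\frac{\alpha^{\rm x}R^\sigma+\alpha^\sigma R^{\rm x}}{1+\alpha^{\rm x}\alpha^\sigma},\ \frac{R^{\rm v}}{1+\omega^{\rm v}},\ \frac{R^{\rm qk}}{\omega^{\rm qk}\omega^{\rm v}}\Bigr\}.
$$

**Theorem 3.5 (Multilayer Bound).** Let $\mu=\min\{R,\kappa/\zeta\}$. Under Assumptions 3.1–3.3, with probability at least $1-\delta$,

$$
\mathcal E_{\rm gen}=O\biggl(D\Bigl[S+\sqrt{T\log D}+\sqrt{T\log(1+\mu)}\Bigr]\sqrt{\frac{hT}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}\biggr). \tag{3.1}
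$$

Moreover:

(i) If $T\le D^2$ or $\mu\le2^{TD^2}$, then $(\star)$ holds as printed.

(ii) In all cases, $(\star)$ holds with $\zeta R$ replaced by $\zeta\max\{R,R^2\}$.

*Proof.* The argument is in §A.4. ∎

The square in (ii) is already present in the calculation of [16]. It is lost in their lemma "Simplified Covering Coefficient", where $(R^{(t)})^2$ is bounded using $R^{(0)}$ instead of $(R^{(0)})^2$. Part (iii) of the next result shows that no other proof can restore the printed bound in general.

**Proposition 3.6 (Necessity).** The bound $(\star)$ can fail, even for an exact empirical risk minimizer, in each of the following settings:

(i) $\mathtt{agg}$ is selected from a family, with no regularity assumed in its parameter;

(ii) the mask of the one-layer network is unrestricted;

(iii) the multilayer transformer satisfies Assumptions 3.1–3.3, with no restriction on $T$ and $R$.

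*Proof.* The examples are in Appendix B. ∎

## 4 Conclusion

Length-independent generalization follows from two facts. Attention is an average, so its derivative can be bounded without counting tokens. Bounded Lipschitz families are closed under rescaling a cell, so one net gives the parametric rate. The second fact does not involve transformers, and Lemma A.2 applies equally to other bounded models that are Lipschitz in their parameters.

## References

[1] A. Barron, L. Birgé and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 1999.

[2] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1, 1967.

[3] B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

[4] T. Furuya, M. V. de Hoop and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.

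[5] E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 2001.

[6] Y. Golubev. On universal oracle inequalities related to high-dimensional linear models. arXiv:1011.2378, 2010.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[8] I. Kong, N. Dexheimer and J. Schmidt-Hieber. Generalization bounds for transformer-based next-token prediction in a language model. arXiv:2606.13280, 2026.

[9] Y. Li, T. Hu, Z. Lian, W. Tian, Y. Peng, H. Zhang and Z. Li. Sharper generalization bounds for transformer. arXiv:2603.21541, 2026.

[10] P. M. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020. arXiv:1905.12600.

[11] J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for transformers. arXiv:2310.13088, 2023.

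[12] R. van Handel. Chaining, interpolation, and convexity II: The contraction principle. arXiv:1610.05199, 2016.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] C. Yang, N. Srebro and Z. Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

[15] F. Zhang, B. Liu, K. Wang, V. Y. F. Tan, Z. Yang and Z. Wang. Relational reasoning via set transformers: Provable efficiency and applications to MARL. arXiv:2209.09845, 2022.

[16] Y. Zhang, B. Liu, Q. Cai, L. Wang and Z. Wang. An analysis of attention via the lens of exchangeability and latent variable models. arXiv:2212.14852, 2022.

## Appendix A: Proofs of the Generalization Bounds

### A.1 Concentration via Self-Similarity

We use Hoeffding's lemma [7]: if $|Y|\le1$, then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/2}$ for all real $t$. For independent copies $Z_1,\dots,Z_n$ of a random element $Z$, write

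$$
\Delta g=\mathbb Eg(Z)-\frac1n\sum_{i=1}^ng(Z_i).
$$

**Lemma A.1 (Uniform Deviation).** Fix a norm on $\mathbb R^P$ and $K\ge1$. Call a family of measurable functions $(g_\theta)_{\theta\in U}$ *admissible* if $U$ is a nonempty subset of the unit ball and, pointwise,

$$
|g_\theta|\le1,\qquad |g_\theta-g_{\theta'}|\le K\|\theta-\theta'\|.
$$

For each admissible family, with probability at least $1-\delta$,

$$
\sup_{\theta\in U}\Delta g_\theta\le\sqrt{\frac{16P\log(1+4K)+8\log(1/\delta)}{n}}.
$$

*Proof.* The supremum is measurable because $U$ is separable and $\Delta g_\theta$ is continuous in $\theta$. Fix $\lambda>0$. Let $\Phi$ be the supremum of $\mathbb E\exp(\lambda\sup_\theta\Delta g_\theta)$ over **all** admissible families. Then $0<\Phi\le e^{2\lambda}$.

Take an admissible family and put $\varepsilon=1/(2K)$. Choose a maximal set $\theta_1,\dots,\theta_N\in U$ with pairwise distances greater than $\varepsilon$. The balls of radius $\varepsilon/2$ around these points are disjoint and lie in the ball of radius $1+\varepsilon/2$. Comparing volumes gives $N\le(1+4K)^P$.

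Rescale the $j$-th cell by setting

$$
g^j_u=2\,(g_{\theta_j+\varepsilon u}-g_{\theta_j}),\qquad \|u\|\le1,\quad\theta_j+\varepsilon u\in U.
$$

This family is bounded by $1$ and is $1$-Lipschitz in $u$, so it is again admissible. By maximality the cells cover $U$, and hence

$$
\sup_\theta\Delta g_\theta\le\max_j\Bigl(\Delta g_{\theta_j}+\frac12\sup_u\Delta g_u^j\Bigr).
$$

Exponentiate, bound the maximum by the sum, and apply the Cauchy–Schwarz inequality and Hoeffding's lemma:

$$
\mathbb Ee^{\lambda\sup_\theta\Delta g_\theta}
\le\sum_{j=1}^N\bigl(\mathbb Ee^{2\lambda\Delta g_{\theta_j}}\bigr)^{1/2}\bigl(\mathbb Ee^{\lambda\sup_u\Delta g^j_u}\bigr)^{1/2}
\le(1+4K)^Pe^{\lambda^2/n}\sqrt\Phi .
$$

Taking the supremum over families and solving for $\Phi$ gives $\Phi\le(1+4K)^{2P}e^{2\lambda^2/n}$. Markov's inequality with $\lambda=nt/4$ now yields

$$
\Pr\bigl(\sup\nolimits_\theta\Delta g_\theta>t\bigr)\le(1+4K)^{2P}e^{-nt^2/8}.
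$$

Choose $t$ so that the right side equals $\delta$. ∎

The set $\Theta$ is the unit ball of the norm

$$
\|\theta\|=\max_M\max\bigl\{\|M\|_r/\omega_M,\ \|M\|_{r,s}/R_M\bigr\}
$$

on $\mathbb R^P$, where $P$ is the number of scalar weights. We use this norm from now on.

**Lemma A.2 (From Sensitivity to Generalization).** Let $\Lambda>0$. Suppose that each coordinate of $f_\theta(X)$ is $\Lambda$-Lipschitz in $\theta\in\Theta$ for every allowed $X$, and put $K=4\sqrt D\Lambda$. With probability at least $1-\delta$,

$$
\mathcal E_{\rm gen}\le8\sqrt{\frac{P\log(1+K)+\log(1/\delta)}{n}}.
$$

*Proof.* Let $\theta^*$ minimize $\mathcal L$ on $\Theta$, and set

$$
g_\theta(X,y)=\|y-f_\theta(X)\|_2^2-\|y-f_{\theta^*}(X)\|_2^2 .
$$

Since $\min_\Theta\hat{\mathcal L}\le\hat{\mathcal L}(\theta^*)$, we have $\mathcal E_{\rm gen}\le\sup_\theta\Delta g_\theta$.

Because $\|y-f_\theta(X)\|_2\le1$, the family $g_\theta$ is bounded by $1$ and is $(K/2)$-Lipschitz. It vanishes at $\theta^*$ and $\Theta$ has diameter $2$, so $|g_\theta|\le\min\{1,K\}$. Apply Lemma A.1 to $g_\theta/\min\{1,K\}$ with Lipschitz constant $\max\{1,K\}$. To conclude, use $\log(1+4K)\le4\log(1+K)$ if $K\ge1$, and $K^2\log5\le4\log(1+K)$ if $K<1$. ∎

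### A.2 Sensitivity via One Derivative

It remains to find $\Lambda$. Fix the input, and let $\theta$ move at unit speed along a segment in $\Theta$. A dot denotes the derivative along this segment. Every weight matrix satisfies

$$
\|M\|_r,\ \|\dot M\|_r\le b(M):=\min\{\omega_M,R_M\}.
$$

All activations are Lipschitz along the segment, being compositions of locally Lipschitz maps. They are therefore differentiable almost everywhere, and their increments are integrals of their derivatives. By Assumption 3.2, we may take for $\Lambda$ any uniform bound on the speeds $|\dot x|$ of the vectors entering $\mathtt{agg}$.

At a point where all these derivatives exist, write $[x]=|x|+|\dot x|$. This quantity is subadditive. The product rule and the contractivity of $\mathtt{ReLU}$ give

$$
|\dot Mx+M\dot x|\le b(M)[x],\qquad [Mx]\le2b(M)[x],\qquad[\mathtt{ReLU}(x)]\le[x]. \tag{A.1}
$$

**Lemma A.3 (Attention Head).** Put $v=b(W^{\rm v})$ and $w=b(W^{\rm q})+b(W^{\rm k})$. If $|x^\ell|\le\rho$ and $[x^\ell]\le u$ for $0\le\ell\le L$, then

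$$
|\mathtt{head}|\le v\rho,\qquad[\mathtt{head}]\le2(v+vw^2\rho^2)\,u.
$$

*Proof.* The first bound holds because the head is an average. Let $z_\ell=W^{\rm q}x^0-W^{\rm k}x^\ell$, so that $|z_\ell|\le w\rho$ and $|\dot z_\ell|\le wu$ by (A.1). The logit $\phi_\ell=-\|z_\ell\|_2^2/(2\sigma^2)$ satisfies

$$
|\dot\phi_\ell|\le\sigma^{-2}\|z_\ell\|_\infty\|\dot z_\ell\|_1\le\sigma^{-2}d_{\rm p}^{1/s}|z_\ell||\dot z_\ell|\le w^2\rho u.
$$

Since $\dot p_\ell=p_\ell(\dot\phi_\ell-\sum_kp_k\dot\phi_k)$, we get $\sum_\ell|\dot p_\ell|\le2w^2\rho u$. Therefore

$$
[\mathtt{head}]\le\sum_\ell p_\ell[W^{\rm v}x^\ell]+\sum_\ell|\dot p_\ell|\,|W^{\rm v}x^\ell|\le2vu+2w^2\rho u\cdot v\rho. \qquad∎
$$

### A.3 Proof of Theorem 3.4

The definitions give $v\le R^{\rm v}\le\gamma\kappa$ and $w\le R^{\rm q}+R^{\rm k}\le\gamma\kappa(\omega^{\rm q}+\omega^{\rm k})$. Hence $vw^2\le\gamma^3\kappa^2\zeta$. By (A.1), Lemma A.3 applies with $\rho=\gamma R$ and $u=2\gamma R$. We may thus take

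$$
\Lambda=4\gamma^2\kappa R+4\gamma^6\kappa^2\zeta R^3
=4\bigl(\gamma^2(\zeta R)(\kappa/\zeta)+\gamma^6(\zeta R)^3(\kappa/\zeta)^2\bigr).
$$

Let $\Pi=(1+\gamma)(1+\zeta R)(1+\kappa/\zeta)$. Both monomials occur in the expansion of $\Pi^6$, so $K\le16\sqrt D(\Pi^6-1)$. Bernoulli's inequality gives

$$
\log(1+K)\le96\sqrt D\log\Pi\le96\sqrt D\,S^2.
$$

Since $P\le4D^2$, Lemma A.2 proves the theorem. ∎

### A.4 Proof of Theorem 3.5

**Budgets.** Put $\kappa_1=\min\{1,\kappa\}$, and note that $\gamma\ge1$. In any layer, let

$$
a=b(A^{\rm x})b(A^\sigma),\qquad v=\sum_ib(W_i^{\rm v}),\qquad w=\max_i\bigl(b(W_i^{\rm q})+b(W_i^{\rm k})\bigr).
$$

The definitions give $a,v\le\min\{\gamma-1,\gamma\kappa\}$ and $w\le\min\{\omega^{\rm qk},R^{\rm qk}\}\le\gamma\kappa_1\omega^{\rm qk}$. Using also $v\le R^{\rm v}$, we obtain

$$
a,v\le\gamma\kappa_1,\qquad vw^2\le\gamma^3\kappa_1^2\zeta. \tag{A.2}
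$$

**Sensitivity.** The input tokens have $|x^\ell|\le\sqrt DR$ and $\dot x^\ell=0$. Each of the $2T$ sublayers multiplies $\max_\ell|x^\ell|$ by at most $\max\{1+a,1+v\}\le\gamma$. Thus all tokens have norm at most $\rho=\sqrt DR\gamma^{2T}$.

Let $u_k=\max_\ell[x^\ell]$ after $k$ sublayers. By (A.1), Lemma A.3 and (A.2), the vector $e$ that the next sublayer adds to any token satisfies

$$
[e]\le\max\{4a,\ 2v+2vw^2\rho^2\}\,u_k\le\kappa_1Bu_k,\qquad B:=4D\gamma^{4T+3}(1+\kappa_1\zeta R^2).
$$

Hence $u_k\le\sqrt DR(1+B)^k$. The speeds start at zero, so the final speeds are at most

$$
\sum_{k=0}^{2T-1}\kappa_1Bu_k\le\sqrt D\,\kappa R\,(1+B)^{2T}=:\Lambda .
$$

**Substitution.** Apply Lemma A.2 with $P\le(4+h)D^2T$ and $K\le\kappa R(1+B)^{2T+1}$. Since $1+\kappa R\le(1+\zeta R)(1+\kappa/\zeta)$ and $\gamma\ge 1$,

$$
\log(1+K)=O\bigl(S^2+T\log D+T\log(1+\kappa_1\zeta R^2)\bigr). \tag{A.3}
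$$

The quantity $\kappa_1\zeta R^2$ is at most both $(\zeta R)R$ and $(\zeta R)^2(\kappa/\zeta)$. Therefore $1+\kappa_1\zeta R^2\le(1+\zeta R)^2(1+\mu)$, which proves (3.1).

Finally, $S^2\ge T^2\log2$, so $T\log D=O(D^2S^2)$. Either condition in (i) gives $T\log(1+\mu)=O(D^2S^2)$, and then (3.1) implies $(\star)$. Part (ii) follows from (A.3) and $\kappa_1\le1$. ∎

**Remark A.4 (Trainable Aggregation).** Suppose that $\mathtt{agg}$ has a parameter in the unit ball of a $d_{\rm agg}$-dimensional normed space and satisfies the bounds of Assumption 3.2 for every parameter value. If each coordinate is $\Lambda_0$-Lipschitz in this parameter, uniformly over the inputs that the network can produce, then Lemma A.2 applies with $P+d_{\rm agg}$ and $\Lambda+\Lambda_0$.

## Appendix B: Proof of Proposition 3.6

Throughout, $d_{\rm y}=h=1$, $r=s=2$ and $\delta=1/2$. All three examples use one observation.

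Suppose that every function in the class takes values in $[-\eta,\eta]$, where $\eta\le1/2$, and that the class realizes all patterns in $\{\pm\eta\}^{2n}$ on some $2n$ inputs. Let $X$ be uniform on these inputs and let $y=1/2$. A function equal to $\eta$ on the sampled inputs and $-\eta$ on the others minimizes the empirical risk. At least half of the inputs are not sampled, so for every sample

$$
\mathcal E_{\rm gen}\ge\tfrac12\bigl((\tfrac12+\eta)^2-(\tfrac12-\eta)^2\bigr)=\eta. \tag{B.1}
$$

### B.1 Unrestricted Aggregation

Take $L=T=1$ and $d=d_{\rm p}=d_\sigma=3$, and let $R$ and all budgets equal $2$. Both models can pass a token in $[0,1]^3$ to $\mathtt{agg}$ unchanged. For even $k$, choose $2n=k^3$ grid points $x_i\in[0,1]^3$ with spacing $1/k$, and put $\eta=1/(2k)$. The maps

$$
\mathtt{agg}_\xi(x)=\sum_i\xi_i\max\{0,\eta-\|x-x_i\|_2\},\qquad\xi\in\{\pm1\}^{2n},
$$

are $1$-Lipschitz and bounded by $\eta$. This finite family can be indexed by one parameter in $[-1,1]$. Now (B.1) gives an error of order at least $n^{-1/3}$, whereas $(\star)$ gives $O(n^{-1/2})$.

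### B.2 Unrestricted Mask

Keep these dimensions and budgets, and take $L=2^{2n}$. Choose distinct unit vectors $k_\xi$ in the positive quadrant of $\mathbb R^2$, indexed by $\xi\in\{0,1\}^{2n}$. The $i$-th input has the tokens $(k_\xi,\xi_i)$, one for each $\xi$.

Let $A=W^{\rm v}$ be the identity, let $W^{\rm k}$ project onto the first two coordinates, and let $\mathtt{msk}=te_1$. With $W^{\rm q}=(k_\xi,0)e_1^\top$, the attention weights concentrate on token $\xi$ as $t\to\infty$. Let $\mathtt{agg}(x)$ be $x_3-1/2$ clipped to $[-1/4,1/4]$. For large $t$, all sign patterns are realized. Thus (B.1) gives $\mathcal E_{\rm gen}\ge1/4$ for every $n$, contradicting $(\star)$.

### B.3 Large Depth and Input Radius

Fix a positive integer $J$ and let $I$ be a large even integer. Take $T=2J$ and $d=d_{\rm p}=d_\sigma=10$, so that $\sigma^2=20$. We realize all sign patterns on $IJ$ inputs.

**Encoding Signs.** Put $m_i=\lceil J\,16^{i/J}\rceil$ for $1\le i\le I$, and set $N_i=m_i^J$ and $L=4N_I$. Then $N_{i+1}/N_i\ge16/(1+1/J)^J>4$.

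For either sign, the set $\{t:\pm\cos(2\pi N_it)>1/2\}$ consists of intervals of length $1/(3N_i)$, repeated with period $1/N_i$. Each such interval contains an interval of either sign for $N_{i+1}$. The last interval in a nested sequence is longer than $1/L$. Hence, for every $\xi\in\{\pm1\}^I$, some $L$-th root of unity $z$ satisfies

$$
\xi_i\operatorname{Re}z^{N_i}>1/2\qquad(1\le i\le I). \tag{B.2}
$$

**Powers via Softmax.** Let $k$ range over the $L$-th roots of unity. Put $\beta=m_I^2\log L$, and define probability weights $p_z(k)\propto e^{-\beta|z-k|^2}$. The number $c_i=\sum_kp_1(k)k^{m_i}$ is real by symmetry.

The normalizing sum of $p_1$ is at least $1$, so $\beta|1-k|^2\le\log(1/p_1(k))$. The entropy of $p_1$ is at most $\log L$, and $|1-k^{m_i}|\le m_i|1-k|$. Therefore

$$
1-c_i=\frac12\sum_kp_1(k)|1-k^{m_i}|^2\le\frac{m_i^2\log L}{2\beta}\le\frac12 .
$$

For every $L$-th root of unity $z$, the substitution $k\mapsto zk$ gives the exact identity

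$$
\sum_kp_z(k)\,k^{m_i}/c_i=z^{m_i}. \tag{B.3}
$$

**The Network.** For $1\le i\le I$ and $1\le j\le J$, the input $X_{ij}$ has one token for each $k$:

$$
\beta\,(1,\ j,\ k,\ k^{m_i}/c_i,\ 0,\ 0)\in\mathbb R^2\times\mathbb C^4=\mathbb R^{10}.
$$

Call the four complex slots the key, value, query and output. The token norms are at most $R=(J+3)\beta$. Choose any $L$-th roots of unity $z_1,\dots,z_J$.

In layer $t=1,\dots,J$, set the attention matrices to zero. Using three hidden units and the two real coordinates $x_1,x_2$, add

$$
z_t\bigl[\mathtt{ReLU}(x_2-(t-1)x_1)-2\,\mathtt{ReLU}(x_2-tx_1)+\mathtt{ReLU}(x_2-(t+1)x_1)\bigr]
$$

to the output slot. The bracket equals $\beta$ if $j=t$ and $0$ otherwise. After these layers, every output slot holds $\beta z_j$.

In each of the remaining $J$ layers, the feedforward sublayer overwrites the query slot with the output slot and clears the output slot. This is a linear update of four real coordinates, so eight hidden units suffice by $x=\mathtt{ReLU}(x)-\mathtt{ReLU}(-x)$. Let $W^{\rm q}$ and $W^{\rm k}$ map the query and key slots, respectively, to the same two coordinates, scaled by $\sqrt{40/\beta}$. Let $W^{\rm v}$ map the value slot to the output slot.

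If the query slot holds $\beta z$, the attention weights are $p_z$, and (B.3) writes $\beta z^{m_i}$ to the output slot. The final output slot is therefore $\beta z_j^{N_i}$. Let $\mathtt{agg}$ clip its real part, in the first token, to $[-1/2,1/2]$. By (B.2), suitable choices of $z_1,\dots,z_J$ realize every pattern in $\{\pm1/2\}^{IJ}$. With $n=IJ/2$, (B.1) gives $\mathcal E_{\rm gen}\ge1/2$.

**Comparison with $(\star)$.** Set both budgets of every $W^{\rm q}$ and $W^{\rm k}$ to $\sqrt{80/\beta}$. Set all other budgets to a sufficiently large constant depending only on $J$. Then $\gamma$, $\kappa$, $\zeta R$ and $\zeta\beta$ depend only on $J$.

As $I\to\infty$, we have $\log\beta\sim(2\log16)I/J$, so $S\le3\sqrt{I/J}$ for large $I$. Also $\sqrt{hT/n}=2/\sqrt I$. The right side of $(\star)$ is thus $O(J^{-1/2})$ with an absolute constant. This contradicts $\mathcal E_{\rm gen}\ge1/2$ once $J$ is large. On the same example, the right side of (3.1) is $O(1)$, so (3.1) is attained up to a constant. ∎
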